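# A Tight Square-Root Law for Jaccard Label Prototypes with Many Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The TDLSR framework for incomplete multi-view multi-label learning represents each of $C$ labels by a prototype in $\mathbb R^d$. It trains the cosines between prototypes to match the Jaccard label correlations under cross-entropy. We determine how far any architecture can reduce this loss. Over prototypes with nonnegative cosines, as the logarithms require, the worst-case excess loss is $\Theta(d^{-1/2})$ whenever $d\ge2$ and $C\ge512d^{3/2}$. Squared error, in contrast, has rate $\Theta(1/d)$. The lower bound comes from an explicit set of $q^3$ labels. For $q\ll d\ll q^2$, optimal prototypes for these labels have asymptotically the same excess loss as prototypes drawn without looking at the data. The proof uses the Schur product theorem to obtain an Eckart–Young type inequality for cross-entropy. If positive tags are kept independently with probability $\rho$ and missing tags are set to zero, the rate for the large-sample correlations is $\Theta(\rho/\sqrt d+1/d)$, provided $C\ge2^{20}d^2$.

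## 1 Introduction

Label prototypes carry label correlation into a multi-label classifier. In TDLSR, Li et al. [12] produce them with stochastic encoders and a graph network, and align their cosines with the Jaccard matrix of the labels through a cross-entropy loss. The prototypes then gate the shared and private view representations coordinatewise, so their dimension $d$ is also the width of those representations. The theory in [12] does not ask how well the alignment can succeed at a given width. We answer this question for large label sets.

Several lines of work bear on it. Jaccard matrices are positive semidefinite [9], so $C$ dimensions give an exact fit. They can have full rank [19], so an exact fit can require all $C$. Minwise hashing [4, 11] and Tanimoto random features [17] approximate them with mean squared error $O(1/d)$, and the Welch bound [18] gives a lower bound of the same order. For the largest entrywise error, sharp dimension reduction results are available [2, 10].

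These results leave three gaps. (i) Squared error does not reveal the rate for cross-entropy. Every correlation matrix has a rank-$d$ approximation with mean squared error at most $1/d$, so the Eckart–Young theorem [7] and Pinsker's inequality cannot prove a lower bound above order $1/d$. (ii) When correlations are small, cross-entropy charges moderate overestimates only linearly, like an $\ell_1$ loss. Spectral arguments fail for $\ell_1$ in general: Walsh–Hadamard matrices have a flat spectrum and still admit good low-rank $\ell_1$ approximations [1, 13]. (iii) Prototypes must have unit norm and no negative cosine. Random projections control all pairs only at a cost that grows with $C$.

We close these gaps. The main idea is to build, from any candidate prototypes, test weights that no sparse set of large cosines can exploit. Entrywise products of positive semidefinite matrices have been used before to constrain spectra, in the Krein conditions [5] and in work on graph discrepancy [15]. To our knowledge, their use against low-rank cross-entropy approximation is new. Our contributions are as follows.

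- We prove a spectral lower bound on the cross-entropy of all prototypes with nonnegative cosines. It raises the worst-case lower bound for Jaccard targets from order $1/d$ to order $d^{-1/2}$ when $C\ge512d^{3/2}$. On an explicit family, it gives the exact leading constant over a polynomial range of dimensions.
- We prove a matching upper bound that does not depend on $C$. It covers every target formed by inner products of nonnegative vectors of norm at most one.
- We obtain the tight dependence on the rate of missing tags for $C\ge2^{20}d^2$, in the large-sample limit. We also show that, for complete labels, changing either the loss or the single-cosine score restores the rate $O(1/d)$.

## 2 Method

This section defines the problem and presents three tools: test weights, polynomial label matrices, and a prototype construction. It then states the results.

### 2.1 Problem definition

Let $Y\in\{0,1\}^{N\times C}$ be a label matrix with no zero column. Write $n_i$ for the number of samples with label $i$, and $n_{ij}$ for the number with both labels $i$ and $j$. The Jaccard correlation is
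$$A_{ij}=\frac{n_{ij}}{n_i+n_j-n_{ij}}.$$
Only cosines matter, so we take the prototypes $E_1,\dots,E_C\in\mathbb R^d$ to be unit vectors and set $\Gamma_{ij}=\langle E_i,E_j\rangle$. The loss in Eq. (10) of [12] is
$$\mathcal L_{le}=-\frac1{C^2}\sum_{i,j}\big[A_{ij}\log\Gamma_{ij}+(1-A_{ij})\log(1-\Gamma_{ij})\big].$$
Logarithms are natural and $0\log0=0$. We call prototypes *admissible* if every $\Gamma_{ij}\ge0$, so that the logarithms make sense. Their coordinates may have any sign.

Let $\mathrm{kl}(a\|g)$ be the Kullback–Leibler divergence between Bernoulli laws with means $a$ and $g$. The unrestricted minimum of $\mathcal L_{le}$ is attained at $\Gamma=A$. The excess over this minimum, and its best value in dimension $d$, are
$$\mathcal E(A,\Gamma)=\frac1{C^2}\sum_{i\ne j}\mathrm{kl}(A_{ij}\|\Gamma_{ij}),\qquad \Delta_d(A)=\inf_{\text{admissible }E_i\in\mathbb R^d}\mathcal E(A,\Gamma).$$
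We use the same definitions for any symmetric target $A$ with entries in $[0,1]$. Finally, $\Delta(C,d)$ is the supremum of $\Delta_d(A)$ over the Jaccard matrices of $C$ labels. The infimum allows arbitrary admissible prototypes, so our lower bounds apply to every encoder, graph network and optimizer.

For matrices, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product and $\odot$ is the entrywise product. All asymptotic notation hides universal constants.

### 2.2 Test Weights from a Schur Product

Fix a positive semidefinite matrix $W$, which will describe the fluctuations of the target around its mean. Given admissible prototypes, let $Q$ be the orthogonal projection onto the range of $W^{1/2}\Gamma$. Its rank is at most $d$. Split $W$ as $P+Z$, where
$$P=W^{1/2}QW^{1/2},\qquad Z=W^{1/2}(I-Q)W^{1/2}.\tag{1}$$
Both parts are positive semidefinite, and $Z\Gamma=0$. Thus $Z$ is the part of $W$ that the prototypes miss.

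To turn this into a bound on cross-entropy, we need nonnegative weights. The natural choice $1+Z_{ij}$ can be negative, so we use
$$T_{ij}=1+Z_{ij}-Z_{ij}P_{ij}=(1+W_{ij})(1-P_{ij})+P_{ij}^2.\tag{2}$$
Whenever $|W_{ij}|\le1$, we have
$$T_{ij}\ge(1+W_{ij})\big(1-P_{ij}+P_{ij}^2/2\big)\ge0.\tag{3}$$
The correction term also has a favorable sign. By the Schur product theorem, $Z\odot P$ is positive semidefinite. Therefore
$$\sum_{i,j}\Gamma_{ij}(T_{ij}-1)=\langle\Gamma,Z\rangle-\langle\Gamma,Z\odot P\rangle\le0.\tag{4}$$

### 2.3 Polynomial Label Matrices

Our examples use the classical set system of graphs of polynomials [14]. Let $q\ge4$ be a prime power and let $s\in\{2,3\}$. The matrix $Y^{(q,s)}$ has one label for each polynomial $f_i$ of degree at most $s$ over $\mathbb F_q$, so $C=q^{s+1}$. Each point $(x,y)\in\mathbb F_q^2$ is a sample, and it has label $i$ if $f_i(x)=y$. When $s=3$, we add one sample that has every label.

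Let $k_{ij}$ be the number of $x$ with $f_i(x)=f_j(x)$. Then $n_i=q+s-2$ and $n_{ij}=k_{ij}+s-2$.

**Lemma 1.** *Set $W_{ij}=(k_{ij}-1)/(s-1)$. Then $W=\frac{C}{(s-1)q}\Pi$ for an orthogonal projection $\Pi$ with $\Pi\mathbf 1=0$. Moreover, $|W_{ij}|\le1$ for $i\ne j$, and $W_{ii}=(q-1)/(s-1)$. For each $i$, exactly $(q-1)\binom qs$ labels $j$ have $k_{ij}=s$.*

### 2.4 Prototype Construction by Sampling and Padding

The upper bound has three steps. The first writes the target with nonnegative features. The case $\rho=1$ is the Jaccard matrix, and smaller $\rho$ will model missing tags.

**Lemma 2.** *For every label matrix and every $\rho\in(0,1]$, there are entrywise nonnegative vectors $x_i$ with $\|x_i\|\le1$ and $\langle x_i,x_j\rangle=n_{ij}/(n_i+n_j-\rho n_{ij})$.*

The second step reduces the dimension by length-squared sampling of coordinates [6]. Sampling keeps the vectors nonnegative but can inflate their norms. We repair the norms at no cost in the rate.

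**Lemma 3.** *Let $x_1,\dots,x_C$ be entrywise nonnegative vectors of norm at most one. For every integer $r\ge1$, there are entrywise nonnegative $v_i\in\mathbb R^r$ of norm at most one with*
$$\frac1{C^2}\sum_{i,j}\big(\langle x_i,x_j\rangle-\langle v_i,v_j\rangle\big)^2\le\frac{81}r.$$

The third step pads short vectors to unit length.

**Lemma 4.** *Let $F_i\in\mathbb R^r$ satisfy $\|F_i\|\le1$ and $g_{ij}:=\langle F_i,F_j\rangle\ge0$, and let $m\ge1$ be an integer. There are i.i.d. unit vectors $U_i\in\mathbb R^{2m}$, with a law depending only on $m$, such that the prototypes $E_i=(F_i,\sqrt{1-\|F_i\|^2}\,U_i)$ are admissible. For every target $A$, they satisfy*
$$\mathbb E\,\mathcal E(A,\Gamma)\le\mathcal E(A,g)+3/m.$$

### 2.5 Theoretical Results

The lemmas are derived in Appendix A, and the theorems are proved in Appendix B.

**Theorem 1. (Spectral Lower Bound for Cross-Entropy.)** *Let $A$ be a target with off-diagonal entries in $[0,a]$. Let $W$ be positive semidefinite with $W\mathbf 1=0$ and $W_{ii}\le\omega$. For $i\ne j$, assume $|W_{ij}|\le1$, and assume $W_{ij}>-1$ whenever $A_{ij}>0$. Let $\Lambda_1$ and $\Lambda_2$ be the sum and the sum of squares of the $\min\{d,C\}$ largest eigenvalues of $W$. For $p\ge0$, define $R_{ij}=A_{ij}-p(1+W_{ij})$ for $i\ne j$, and $R_{ii}=0$. Then*
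$$C^2\Delta_d(A)\ge\sum_{i\ne j}A_{ij}\log(1+W_{ij})-\Big(p+\frac a8\Big)\Lambda_2-\|R\|_F\sqrt{\Lambda_2}-\omega\Lambda_1.$$

When $a$ and $R$ are small, the first sum is close to the total excess of predicting the constant $p$. The other terms limit what $d$ dimensions can gain over that prediction.

**Theorem 2. (A Plateau on Which Training Gains Nothing to First Order.)** *Let $q\ge4$ be a prime power, and let $A$ be the Jaccard matrix of $Y^{(q,2)}$.*

*(i) For every $d\ge1$,*
$$\Delta_d(A)\ge\frac{\log2}{2q}-\frac{2d}{q^3}-\frac1{q^2}.$$

*(ii) For $d\ge3$, there are i.i.d. admissible prototypes, with a law depending only on $q$ and $d$, whose expected excess is at most $\frac{\log2}{2q}+O(q^{-2}+d^{-1})$.*

*(iii) For $d\ge3q^2$, we have $\Delta_d(A)\le4/q^2$.*

*In particular, if $d/q\to\infty$ and $d/q^2\to0$, then $\Delta_d(A)=(1+o(1))\frac{\log2}{2q}$, and the prototypes in (ii) are asymptotically optimal.*

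**Theorem 3. (Upper Bound for Any Number of Labels.)** *Suppose $A_{ij}=\rho\langle x_i,x_j\rangle$ for $i\ne j$, where $\rho\in(0,1]$ and the $x_i$ are entrywise nonnegative with norm at most one. Then, for every $d\ge2$,*
$$\Delta_d(A)\le\frac{180\rho}{\sqrt d}+\frac{18}d.$$

**Theorem 4. (Square-Root Law.)** *For $d\ge2$ and $C\ge512d^{3/2}$,*
$$\frac1{352\sqrt d}\le\Delta(C,d)\le\frac{200}{\sqrt d}.$$

Hence, as $\varepsilon\to0$, a width of order $\varepsilon^{-2}$ is necessary and sufficient to reach excess loss $\varepsilon$ on all label matrices.

## 3 Ablation Analysis

The loss $\mathcal L_{le}$ combines two choices: cross-entropy, and a single cosine as the score. We remove them one at a time. The comparison is analytical, and we run no experiments.

**Theorem 5. (Both Choices Are Needed for the Slow Rate.)** *Let $d\ge2$, and consider Jaccard targets.*

*(i) If $\mathrm{kl}(a\|g)$ is replaced by $(a-g)^2$, the worst-case optimal error of admissible prototypes is $\Theta(1/d)$ for all $C\ge2d$.*

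*(ii) Let $H=\lfloor d/2\rfloor$, $c=\cos\frac{2\pi}{H+2}$ and $\psi(t)=\max\{0,t-c\}/(1-c)$. For every label matrix, there are unit vectors $E_i^1,\dots,E_i^H\in\mathbb R^2$ such that the scores*
$$g_{ij}=\frac{1+\sum_{h=1}^H\psi(\langle E_i^h,E_j^h\rangle)}{H+2}$$
*satisfy $\mathcal E(A,g)\le4/d$.*

Part (ii) combines bucketed minwise hashing [4, 11] with Laplace's add-one rule, and we include it for comparison. It shows that $d$ numbers per label hold enough information for error $O(1/d)$. The obstruction in Theorem 4 comes from reading them through one cosine. Encoding the same hashes as one-hot vectors and applying Lemma 4 also gives the $O(d^{-1/2})$ upper bound for complete labels. Theorem 3 is needed for general nonnegative features and for the next section.

## 4 Application to Incomplete Labels

Suppose each positive tag is kept independently with probability $\rho\in(0,1]$, and missing tags are set to zero before correlations are computed. For $i\ne j$, the expected intersection is $\rho^2n_{ij}$ and the expected union is $\rho n_i+\rho n_j-\rho^2n_{ij}$. If each sample is repeated more and more often before masking, the observed Jaccard correlation converges to
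$$A^\rho_{ij}=\frac{\rho n_{ij}}{n_i+n_j-\rho n_{ij}}.$$
Let $\Delta(C,d,\rho)$ be the supremum of $\Delta_d(A^\rho)$ over label matrices with $C$ labels.

**Theorem 6. (Tight Rate with Missing Tags.)** *For $d\ge2$, $C\ge2^{20}d^2$ and $\rho\in(0,1]$,*
$$\frac1{3200}\Big(\frac\rho{\sqrt d}+\frac1d\Big)\le\Delta(C,d,\rho)\le180\Big(\frac\rho{\sqrt d}+\frac1d\Big).$$

The square-root term therefore dominates until $\rho$ falls to order $d^{-1/2}$.

The example behind this term has strictly positive correlations between all labels. On it, a single negative cosine makes $\mathcal L_{le}$ undefined. So, for $C\ge2^{20}d^2$, the $\Omega(d^{-1/2})$ bound at $\rho=1$ holds even if negative cosines are allowed on pairs with zero correlation.

## 5 Conclusion

We determined the worst-case rate of the label prototype loss of TDLSR when $C\ge512d^{3/2}$. No architecture with admissible prototypes improves on $d^{-1/2}$. On an explicit family, training gives no first-order gain over random prototypes for $q\ll d\ll q^2$. A different loss or a multi-head score removes the obstruction.

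These results concern the alignment loss and do not bound classification error. They also concern large label sets, whereas the benchmarks in [12] have at most 291 labels. Two cases remain open: the range $d<C<512d^{3/2}$, and variants of the loss that clip negative cosines.

## A Derivation of the Lemmas

### A.1 Proof of Lemma 1

For $x\in\mathbb F_q$, consider the vectors in $\mathbb R^C$ that have mean zero and whose $i$-th entry depends only on $f_i(x)$. The orthogonal projection $\Pi_x$ onto this space has entries
$$(\Pi_x)_{ij}=\frac{q\,\mathbb 1[f_i(x)=f_j(x)]-1}{C}.$$
The values of a uniformly random polynomial at two distinct points are independent. Hence the ranges of the $\Pi_x$ are mutually orthogonal, and $\Pi=\sum_x\Pi_x$ is an orthogonal projection with $\Pi\mathbf 1=0$. Its entries are $(q/C)(k_{ij}-1)$, which proves the formula for $W$.

We have $k_{ii}=q$, and $0\le k_{ij}\le s$ for $i\ne j$. This gives the claims about the entries. Finally, $k_{ij}=s$ exactly when $f_j-f_i$ is a nonzero multiple of a product of $s$ distinct monic linear factors. There are $(q-1)\binom qs$ such polynomials. ∎

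### A.2 Proof of Lemma 2

The Gram matrices of entrywise nonnegative vectors form a closed convex cone, the completely positive cone [3]. It is closed under entrywise products, as one sees by tensoring the vectors. It contains $(n_{ij})=Y^\top Y$ and every matrix $(e^{-tn_i}e^{-tn_j})$.

Expanding the exponential in a power series shows that the cone contains $(e^{\rho tn_{ij}})$ for $t\ge0$. It therefore contains the matrix with entries
$$\int_0^\infty n_{ij}\,e^{\rho tn_{ij}}e^{-tn_i}e^{-tn_j}\,dt=\frac{n_{ij}}{n_i+n_j-\rho n_{ij}}.$$
The diagonal entries equal $1/(2-\rho)\le1$. ∎

### A.3 Proof of Lemma 3

We use two published inequalities.

*Feige's inequality* [8, Theorem 1]. If $y_1,\dots,y_r$ are independent and nonnegative with means at most one, then $\mathbb P(\sum_ky_k\le r+1)\ge1/13$.

*Talagrand's inequality* [16, Theorem 4.1.1]. Let $\mathcal S$ be an event of positive probability in a product of $r$ finite probability spaces. For a point $y$, consider all $h\in\{0,1\}^r$ for which some $y'\in\mathcal S$ has $y'_k=y_k$ whenever $h_k=0$. Let $D(y)$ be the Euclidean distance from the origin to their convex hull. Then $\mathbb E\,e^{D(y)^2/4}\le1/\mathbb P(\mathcal S)$.

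**(i) Sampling.** We may assume $\sigma^2:=C^{-1}\sum_i\|x_i\|^2>0$. Draw coordinates $l_1,\dots,l_r$ independently from the law $\mu(l)=\sum_ix_i(l)^2/(C\sigma^2)$. Define $u_i\in\mathbb R^r$ by
$$u_{ik}=\frac{x_i(l_k)}{\sqrt{r\mu(l_k)}}.$$
Then $\mathbb E\langle u_i,u_j\rangle=\langle x_i,x_j\rangle$. For every outcome and every $k$,
$$\frac1C\sum_iu_{ik}^2=\frac{\sigma^2}r\le\frac1r.\tag{5}$$
Independence and (5) give
$$\frac1{C^2}\sum_{i,j}\operatorname{Var}\langle u_i,u_j\rangle\le\sum_k\mathbb E\Big(\frac1C\sum_iu_{ik}^2\Big)^2\le\frac1r.\tag{6}$$

**(ii) Repairing the norms.** For $y\in[0,\infty)^r$, define
$$\varphi(y)=\min\Big\{\|h\|^2:\ h\in[0,1]^r,\ \sum_k(1-h_k)y_k\le r+1\Big\}.$$
Fix $i$ and set $y_k=ru_{ik}^2$. These variables are independent with means at most one. Let $\mathcal S$ be the event $\sum_ky_k\le r+1$.

Each vector $h$ in Talagrand's definition satisfies $\sum_k(1-h_k)y_k\le\sum_ky'_k\le r+1$. This constraint is affine in $h$, so it holds on the convex hull. Hence $\varphi\le D^2$. The two cited inequalities and Jensen's inequality give $\mathbb E\varphi(y)\le4\log13$.

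Let $y^{(k)}$ be $y$ with its $k$-th coordinate set to zero. Then
$$\varphi(y^{(k)})\le\varphi(y)\le1+\varphi(y^{(k)}),$$
where the second inequality follows by taking $h_k=1$. Since $y^{(k)}$ is independent of $y_k$, we get $\mathbb E[\varphi(y)y_k]\le1+4\log13<12$. Let $h_i$ attain $\varphi(y)$. Averaging over $k$ gives
$$\mathbb E\big[\|h_i\|^2\|u_i\|^2\big]\le12.\tag{7}$$
Set $u'_i=(\mathbf 1-h_i)\odot u_i$ and $v_i=\sqrt{r/(r+1)}\,u'_i$. These vectors are nonnegative. Since $(1-h_{ik})^2\le1-h_{ik}$, we have $\|v_i\|\le1$.

**(iii) The cost of the repair.** Put $e_{ij}=\sum_kh_{ik}u_{ik}u_{jk}$. Then
$$0\le\langle u_i,u_j\rangle-\langle u'_i,u'_j\rangle\le e_{ij}+e_{ji}.$$
By Cauchy–Schwarz and (5),
$$\frac1C\sum_je_{ij}^2\le\|h_i\|^2\sum_ku_{ik}^2\cdot\frac1C\sum_ju_{jk}^2\le\frac{\|h_i\|^2\|u_i\|^2}r.$$
So (7) gives $\mathbb E\,C^{-2}\sum_{i,j}e_{ij}^2\le12/r$. Also, $\langle u'_i,u'_j\rangle-\langle v_i,v_j\rangle=\langle v_i,v_j\rangle/r$ lies in $[0,1/r]$.

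Combine these bounds with (6) by Minkowski's inequality. The root mean square error, over both the sampling and the pair $(i,j)$, is at most $(1+2\sqrt{12}+1)/\sqrt r<9/\sqrt r$. Some outcome therefore satisfies the lemma. ∎

### A.4 Proof of Lemma 4

Split $\mathbb R^{2m}$ into $m$ coordinate planes. Independently for each $i$, choose a plane uniformly and choose $\theta_i$ uniformly in $[0,1]$. Let $U_i$ be the unit vector at angle $\pi\theta_i/2$ in that plane.

Fix $i\ne j$. Write $t=\langle U_i,U_j\rangle\in[0,1]$ and $\eta_i=\sqrt{1-\|F_i\|^2}$, so that $\Gamma_{ij}=g_{ij}+\eta_i\eta_jt$. Cauchy–Schwarz gives $g_{ij}+\eta_i\eta_j\le1$. Hence
$$\Gamma_{ij}\ge g_{ij}\ge0,\qquad1-\Gamma_{ij}\ge(1-g_{ij})(1-t).$$
It follows that
$$\mathrm{kl}(A_{ij}\|\Gamma_{ij})\le\mathrm{kl}(A_{ij}\|g_{ij})-\log(1-t).$$
If the two planes differ, then $t=0$. If they agree, concavity of the sine gives
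$$1-t=2\sin^2\big(\pi(\theta_i-\theta_j)/4\big)\ge(\theta_i-\theta_j)^2.$$
Therefore
$$\mathbb E[-\log(1-t)]\le\frac1m\int_0^1(-2\log u)\,2(1-u)\,du=\frac3m.\qquad∎$$

## B Detailed Proofs of the Theoretical Results

We use the standard bound of relative entropy by chi-square divergence:
$$\mathrm{kl}(a\|g)\le\frac{(a-g)^2}{g(1-g)}\qquad(0<g<1).\tag{8}$$

### B.1 Proof of Theorem 1

Fix admissible prototypes with finite loss, and define $P$, $Z$ and $T$ by (1) and (2).

**(i) Size of $P$.** Since $W\mathbf 1=0$, we have $P\mathbf 1=0$. Since $Q$ is an orthogonal projection of rank at most $d$,
$$\operatorname{tr}P=\operatorname{tr}(QW)\le\Lambda_1,\qquad\|P\|_F^2\le\langle W,P\rangle=\operatorname{tr}(QW^2)\le\Lambda_2.\tag{9}$$
The bound on $\|P\|_F^2$ uses $\langle Z,P\rangle\ge0$.

**(ii) A variational inequality.** We claim that, for $i\ne j$,
$$\mathrm{kl}(A_{ij}\|\Gamma_{ij})\ge A_{ij}\log T_{ij}-\Gamma_{ij}(T_{ij}-1).\tag{10}$$
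Drop the indices. If $A=0$, the left side is at least $\Gamma$, and (10) follows from $\Gamma T\ge0$. If $A>0$, then $\Gamma>0$ because the loss is finite, and $T>0$ by (3). The inequality $u\log(u/v)\ge u-v$ gives
$$A\log\frac A{\Gamma T}\ge A-\Gamma T,\qquad(1-A)\log\frac{1-A}{1-\Gamma}\ge\Gamma-A.$$
Adding these proves (10).

**(iii) The linear term.** Remove the diagonal from (4), using $\Gamma_{ii}=1$, $0\le Z_{ii}\le\omega$ and $P_{ii}\ge0$. With (9), this gives
$$\sum_{i\ne j}\Gamma_{ij}(T_{ij}-1)\le\sum_i(Z_{ii}P_{ii}-Z_{ii})\le\omega\Lambda_1.\tag{11}$$

**(iv) The logarithmic term.** For every real $x$,
$$\log(1-x+x^2/2)\ge-x-x^2/8.$$
Indeed, the difference of the two sides vanishes at $0$, and its derivative $\frac{x(x^2+2x+2)}{4(x^2-2x+2)}$ has the sign of $x$. By (3) and (9),
$$\sum_{i\ne j}A_{ij}\log T_{ij}\ge\sum_{i\ne j}A_{ij}\log(1+W_{ij})-\sum_{i\ne j}A_{ij}P_{ij}-\frac a8\Lambda_2.\tag{12}$$
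The definition of $R$, the identity $P\mathbf 1=0$, and (9) give
$$\sum_{i\ne j}A_{ij}P_{ij}=p\Big(\langle W,P\rangle-\sum_i(1+W_{ii})P_{ii}\Big)+\langle R,P\rangle\le p\Lambda_2+\|R\|_F\sqrt{\Lambda_2}.\tag{13}$$

Sum (10) over $i\ne j$ and substitute (11)–(13). ∎

### B.2 Proof of Theorem 2

Here $C=q^3$. For $i\ne j$, we have $A_{ij}=k_{ij}/(2q-k_{ij})$ with $k_{ij}\in\{0,1,2\}$. Put $p=1/(2q)$.

**(i)** Apply Theorem 1 with $W$ from Lemma 1. Since $1+W_{ij}=k_{ij}$, its hypotheses hold with $a=1/(q-1)$ and $\omega=q$. Moreover,
$$\Lambda_1\le\frac{dC}q,\qquad\Lambda_2\le\frac{dC^2}{q^2},\qquad0\le R_{ij}\le\frac1{q(q-1)}.$$
Only pairs with $k_{ij}=2$ contribute to $\sum_{i\ne j}A_{ij}\log(1+W_{ij})$. Each row has $q(q-1)^2/2$ such pairs, and each contributes $(\log2)/(q-1)$. Thus
$$\Delta_d(A)\ge\frac{(q-1)\log2}{2q^2}-\Big(\frac1{2q}+\frac1{8(q-1)}\Big)\frac d{q^2}-\frac{\sqrt d}{q^2(q-1)}-\frac d{q^3}.$$
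Use $q-1\ge3q/4$ and $4\sqrt d\le d+4$. The right side is then at least
$$\frac{\log2}{2q}-\frac{2d}{q^3}-\frac{\log2}{2q^2}-\frac4{3q^3}.$$
For $q\ge4$, the last two terms have total size at most $1/q^2$.

**(ii)** Apply Lemma 4 with $F_i=\sqrt p\in\mathbb R$ and $m=\lfloor(d-1)/2\rfloor$. The prototypes are i.i.d., and their expected excess is at most $\mathcal E(A,p)+O(1/d)$, where $p$ denotes the constant score.

By Lemma 1, a fraction $1/2+O(1/q)$ of the pairs has $k_{ij}=2$. Since $W\mathbf 1=0$, we have $\sum_{j\ne i}k_{ij}=C-q$. So the fractions with $k_{ij}=1$ and $k_{ij}=0$ are $O(1/q)$ and $1/2+O(1/q)$, respectively.

For $k_{ij}=0,1,2$, the values of $\mathrm{kl}(A_{ij}\|p)$ are, respectively,
$$p+O(q^{-2}),\qquad O(q^{-3}),\qquad2p\log2-p+O(q^{-2}).$$
Averaging gives $\mathcal E(A,p)=p\log2+O(q^{-2})$.

**(iii)** Let $F_i\in\mathbb R^{q^2}$ be the $i$-th column of $Y^{(q,2)}$ divided by $\sqrt{2q}$. Then $\|F_i\|^2=1/2$ and $g_{ij}=k_{ij}/(2q)$. Pairs with $k_{ij}=0$ have zero divergence. For the other pairs with $i\ne j$, (8) gives
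$$\mathrm{kl}(A_{ij}\|g_{ij})\le A_{ij}^3\le(q-1)^{-3}\le q^{-2}.$$
Lemma 4 with $m=q^2$ completes the proof. ∎

### B.3 Proof of Theorem 3

First let $d\ge4$, and set $r=m=\lfloor(d-1)/3\rfloor\ge d/6$. Take $v_i$ from Lemma 3, and define
$$\beta=\min\Big\{\frac12,\frac{9\rho}{\sqrt r}\Big\},\qquad F_i=\big(\sqrt\beta,\ \sqrt{(1-2\beta)\rho}\,v_i\big)\in\mathbb R^{r+1}.$$
Then $\|F_i\|\le1$. The score $g_{ij}=\beta+(1-2\beta)\rho\langle v_i,v_j\rangle$ lies in $[\beta,1-\beta]$ and differs from $\rho\langle v_i,v_j\rangle$ by at most $\beta$.

If $\beta<1/2$, Lemma 3 gives $C^{-2}\sum_{i\ne j}(A_{ij}-g_{ij})^2\le(2\beta)^2$. Since $g_{ij}(1-g_{ij})\ge\beta/2$, (8) yields
$$\mathcal E(A,g)\le8\beta=72\rho/\sqrt r.$$
If $\beta=1/2$, then $g_{ij}=1/2$, and $\mathcal E(A,g)\le\log2\le72\rho/\sqrt r$ again.

Lemma 4 now gives admissible prototypes in dimension $r+1+2m\le d$ with excess at most
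$$\frac{72\rho}{\sqrt r}+\frac3m\le\frac{180\rho}{\sqrt d}+\frac{18}d.$$

For $d\in\{2,3\}$, use planar unit vectors at angles $\pi\theta_i/3$, with the $\theta_i$ independent and uniform in $[0,1]$. Then $\Gamma_{ij}\ge1/2$ and $1-\Gamma_{ij}\ge(\theta_i-\theta_j)^2/2$. Each divergence is at most $\log2-2\log|\theta_i-\theta_j|$, whose mean is $\log2+3<18/d$. ∎

### B.4 Proof of Theorem 4

The upper bound follows from Lemma 2 and Theorem 3 with $\rho=1$.

For the lower bound, let $q$ be the power of two with $4\sqrt d\le q<8\sqrt d$. Then $q\ge8$, and Theorem 2(i) gives
$$\Delta_d(A)\ge\frac1q\Big(\frac{\log2}2-\frac18-\frac18\Big)\ge\frac1{11q}\ge\frac1{88\sqrt d}.$$
This example has $C_0=q^3<512d^{3/2}\le C$ labels.

To obtain exactly $C$ labels, make $u=\lfloor C/C_0\rfloor$ copies of each label and fill any remaining places with further copies. Consider any admissible prototypes for the enlarged matrix. For each original label, select one of its $u$ designated copies uniformly and independently. The selected prototypes are admissible for the original target, so their total divergence is at least $C_0^2\Delta_d(A)$.

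Each ordered pair of designated copies of distinct labels is selected with probability $u^{-2}$, and all divergences are nonnegative. The enlarged target therefore has excess at least
$$\frac{u^2C_0^2}{C^2}\Delta_d(A)\ge\frac14\Delta_d(A).\tag{14}$$
This proves the lower bound. ∎

### B.5 Proof of Theorem 5

**(i)** For $d\ge3$, take $r=m=\lfloor d/3\rfloor$. Apply Lemmas 2 and 3, and pad the vectors $v_i$ as in Appendix A.4. Padding changes an off-diagonal inner product with probability at most $1/m$, and by at most one. The mean squared error is therefore at most $2(81/r+1/m)=O(1/d)$. For $d=2$, the error is at most one.

For the lower bound, take pairwise disjoint labels, so that $A_{ij}=0$ for $i\ne j$. The matrix $\Gamma$ has trace $C$ and rank at most $d$. Cauchy–Schwarz on its eigenvalues gives the Welch bound
$$\frac1{C^2}\sum_{i\ne j}\Gamma_{ij}^2\ge\frac1d-\frac1C\ge\frac1{2d}.\tag{15}$$

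**(ii)** Construct the heads independently. For each head, order the samples uniformly at random, and give each sample an independent uniform bucket in $\{0,\dots,H+1\}$. If the first sample with label $i$ has bucket $b$, let $E_i^h$ have angle $2\pi b/(H+2)$. Then $\psi(\langle E_i^h,E_j^h\rangle)$ is one if the two buckets agree and zero otherwise.

Fix $i\ne j$ and write $A=A_{ij}$. The two first samples coincide with probability $A$. The number $S$ of agreeing heads is thus binomial with $H$ trials and success probability
$$A'=A+\frac{1-A}{H+2}.$$
The score is $g=(S+1)/(H+2)$, and direct summation gives
$$\mathbb E\frac1{S+1}\le\frac1{(H+1)A'},\qquad\mathbb E\frac1{H-S+1}\le\frac1{(H+1)(1-A')}.$$
Put $\kappa=(H+2)/(H+1)$. Then $A'\ge A$ and $1-A'=(1-A)/\kappa$. Apply Jensen's inequality to each nonzero term of the divergence:
$$\mathbb E\,\mathrm{kl}(A\|g)\le A\log\kappa+(1-A)\log\kappa^2\le\frac2{H+1}\le\frac4d.$$
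Averaging over pairs shows that some outcome has $\mathcal E(A,g)\le4/d$. ∎

### B.6 Proof of Theorem 6

The upper bound follows from Lemma 2 and Theorem 3.

For disjoint labels, $A^\rho_{ij}=0$ and $\mathrm{kl}(0\|\Gamma_{ij})\ge\Gamma_{ij}\ge\Gamma_{ij}^2$. By (15),
$$\Delta(C,d,\rho)\ge\frac1{2d}.\tag{16}$$

For the other term, let $q$ be the power of two with $16\sqrt d\le q<32\sqrt d$. Then $q\ge32$. Use $Y^{(q,3)}$, which has $C_0=q^4<2^{20}d^2$ labels, and take $W$ from Lemma 1. For $i\ne j$, we have $n_{ij}\in\{1,2,3,4\}$ and
$$1+W_{ij}=\frac{n_{ij}}2,\qquad\frac{A^\rho_{ij}}{1+W_{ij}}=\frac{2\rho}{2q+2-\rho n_{ij}}.$$
Let $p=\rho/(q+1-\rho)$, which is the value of the last ratio at $n_{ij}=2$. Note that $\rho/(q+1)\le p\le\rho/q$.

**(i) The main term.** The ratio above increases with $n_{ij}$, and $\log(1+W_{ij})$ changes sign at $n_{ij}=2$. Hence
$$A^\rho_{ij}\log(1+W_{ij})\ge p(1+W_{ij})\log(1+W_{ij})\ge p\log2\,\big(W_{ij}+\mathbb 1[k_{ij}=3]\big).$$
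The second inequality is checked at the four values $W_{ij}\in\{-\frac12,0,\frac12,1\}$. By Lemma 1, each row satisfies
$$\sum_{j\ne i}\big(W_{ij}+\mathbb 1[k_{ij}=3]\big)=(q-1)\binom q3-\frac{q-1}2\ge\frac{q^4}7,$$
where we used $q\ge32$. After division by $C_0^2$, the main term of Theorem 1 is therefore at least $p(\log2)/7\ge0.096\rho/q$.

**(ii) The error terms.** We may take $a=2\rho/(q-1)$ and $\omega=q/2$. Furthermore,
$$\Lambda_1\le\frac{dC_0}{2q},\qquad\Lambda_2\le\frac{dC_0^2}{4q^2},$$
and, for $i\ne j$,
$$|R_{ij}|=\frac{\rho^2n_{ij}|n_{ij}-2|}{(2q+2-\rho n_{ij})(2q+2-2\rho)}\le\frac{2\rho}{q(q-1)}.$$
After division by $C_0^2$, the three subtracted terms of Theorem 1 total at most
$$\Big(\frac\rho q+\frac\rho{4(q-1)}\Big)\frac d{4q^2}+\frac{\rho\sqrt d}{q^2(q-1)}+\frac d{4q^4}\le\frac{0.004\rho}q+\frac1{2^{18}d}.$$

**(iii) Combining the bounds.** Since $q<32\sqrt d$, Theorem 1 gives
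$$\Delta_d(A^\rho)\ge\frac\rho{400\sqrt d}-\frac1{2^{18}d}.$$
The copying argument (14) applies unchanged, and it keeps all correlations strictly positive. Thus
$$\Delta(C,d,\rho)\ge\frac\rho{1600\sqrt d}-\frac1{2^{20}d}.$$
Averaging this bound with (16) gives $\Delta(C,d,\rho)\ge\frac{\rho}{3200\sqrt d}+\frac1{5d}$, which proves the theorem. ∎
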